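\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\def\V{\textup{\textsf{V}}}
\def\Y{\textup{\textsf{Y}}}
\def\M{\textup{\textsf{M}}}
\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\title{The Direction of Collider Bias in Regressions\\ with Several Binary Colliders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a binary exposure $X$ and a binary outcome $Y$ are independent, and that each raises the probability of a binary collider. Linear regression adjustment for the collider is then known to make the coefficient of $X$ negative. We ask whether this sign rule survives when the regression contains several such colliders, conditionally independent given their two causes. For linear regression it holds with up to four colliders and can fail with five. For logistic, probit and Poisson regression it holds with any number of colliders. In the M structure, however, these same methods obey the rule with up to three colliders and can violate it with four. More generally, for a class of regression methods based on convex losses, the smallest number of colliders that can reverse the bias is always four, five or infinity. For linear regression we also derive the exact bias, the number of colliders needed for a reversal at any given prevalences of $X$ and $Y$, and a sharp bound on the reversed bias.\\

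{\it Key words}: Collider bias; Linear probability model; Logistic regression; M-bias; Monotone effects; Sign reversal.
\end{abstract}

\section{Introduction}

A {\it collider} is a common effect of two variables, and adjusting for it can create an association between them. The usual intuition is that two causes acting in the same direction become negatively associated, since either one explains the other away \citep{WH}. Such a rule is useful because it needs only qualitative knowledge. If it holds, a positive adjusted association cannot be blamed on the collider.

Within a single stratum of the collider the rule can fail, since the sign of the bias depends on the multiplicative interaction of the two causes. \citet{Greenland}, \citet{VR}, \citet{JD} and \citet{SS} study this stratum-specific bias, and \citet{Gk} describe its effect on linear, logistic and Poisson regression coefficients. When the collider is entered as a covariate, matters are simpler. The rule holds in linear structural equation models \citep{Pearl,DM}. \citet[Corollary 4.1]{NDO} prove it for linear regression adjustment for one binary collider, however its two causes interact, provided that their effects have the same sign. Their Theorem 5 carries the sign over to the \M~structure, where exposure and outcome are children of the collider's causes. They leave logistic regression adjustment for future work.

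These binary variable results concern a single collider. An analyst who adjusts for all available covariates may well include several, such as a list of symptoms or prescriptions that respond to the same two conditions. Each of them alone biases the exposure coefficient downward. Can they bias it upward together, and if so, how many does it take? We know of no earlier treatment of this question.

Table \ref{tab:main} gives the answer. It depends on both the regression method and the structure. In particular, for logistic regression the sign of \M-bias need not agree with the sign of the bias in the embedded \V~structure, even when every effect in the diagram is positive. None of our results assumes that the fitted regression model is correctly specified.

\begin{table}[h]
\centering
\caption{The smallest number of same-sign colliders that can produce positive bias}\label{tab:main}
\begin{tabular}{lcc}
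\hline
Regression method & \V~and left-sided \M & \M~and right-sided \M\\
\hline
Linear & 5 & 5\\
Logistic, probit, complementary log-log, Poisson & $\infty$ & 4\\
\hline
\end{tabular}
\end{table}

Section \ref{sec:notation} defines the structures and the regression methods. Section \ref{sec:general} treats the direction of bias for a general method. Section \ref{sec:linear} gives exact results on its direction and magnitude for linear regression, and Section \ref{sec:discussion} discusses implications and limitations. All proofs are in the Appendix.

\section{Notation, structures and regression methods}\label{sec:notation}

All variables are binary. Let $A$ and $B$ be independent, with $\P(A=1)=q$ and $\P(B=1)=r$ in $(0,1)$. The colliders $C_1,\dots,C_k$, $k\geq1$, are mutually independent given $(A,B)$. We abbreviate $\P(C_i=1\mid A=a,B=b)$ to $p_{i\mid ab}$ and assume {\it same-sign effects}:
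\begin{equation}\label{eq:mono}
0<p_{i\mid00}<p_{i\mid10}<p_{i\mid11}<1,\qquad p_{i\mid00}<p_{i\mid01}<p_{i\mid11}\qquad(i=1,\dots,k).
\end{equation}
A collider on which both causes have negative effects is covered by reverse-coding it. No other restriction is placed on how the causes interact.

\begin{figure}[h]
\centering
\caption{The \V~structure (left) and the \M~structure (right) with $k$ colliders}\label{fig:dag}
\medskip
\begin{tikzpicture}[>=stealth]
\node (x) at (0,1.4) {$X$}; \node (y) at (2,1.4) {$Y$};
\node (c1) at (0,0) {$C_1$}; \node at (1,0) {$\cdots$}; \node (ck) at (2,0) {$C_k$};
\foreach \s in {x,y} \foreach \t in {c1,ck} \draw[->] (\s)--(\t);
\node (a) at (6.5,1.4) {$A$}; \node (b) at (8.5,1.4) {$B$};
\node (d1) at (6.5,0) {$C_1$}; \node at (7.5,0) {$\cdots$}; \node (dk) at (8.5,0) {$C_k$};
\node (x2) at (5.2,0) {$X$}; \node (y2) at (9.8,0) {$Y$};
\foreach \s in {a,b} \foreach \t in {d1,dk} \draw[->] (\s)--(\t);
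\draw[->] (a)--(x2); \draw[->] (b)--(y2);
\end{tikzpicture}
\end{figure}

We name the structures as in \citet{NDO}; see Fig.~\ref{fig:dag}.
\begin{itemize}
\item In the \V~structure, $X=A$ and $Y=B$.
\item In the left-sided \M~structure, $Y=B$, and $X$ is a child of $A$ alone, with $0<\P(X=1\mid A=0)<\P(X=1\mid A=1)<1$.
\item In the right-sided \M~structure, $X=A$, and $Y$ is a child of $B$ alone, with risks $\mu_b=\P(Y=1\mid B=b)$ satisfying $0<\mu_0<\mu_1<1$.
\item In the \M~structure, both $X$ and $Y$ are such children.
\end{itemize}
Those authors also consider the \Y~and long \M~structures, where adjustment is for a child of the collider. These need no separate treatment. If each $C_i$ has a positive effect on its own binary child, the children again satisfy our assumptions. Conversely, any family satisfying our assumptions can be obtained from another such family by independent misclassification with a small probability.

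The regression has the linear predictor
$$\eta=\theta_0+\theta_XX+\theta_1C_1+\dots+\theta_kC_k.$$
We describe a {\it regression method} by its two residual functions $R_0$ and $R_1$, where $-R_y$ is the derivative of the loss for an observation with $Y=y$. The population coefficients solve
\begin{equation}\label{eq:score}
\E\{R_Y(\eta)\}=0,\qquad \E\{XR_Y(\eta)\}=0,\qquad \E\{C_iR_Y(\eta)\}=0\quad(i=1,\dots,k).
\end{equation}
We require $R_0$ and $R_1$ to be twice continuously differentiable on the real line, with
$$R_0'<0,\qquad R_1'<0,\qquad R_0<R_1,$$
and we require $R_\mu=(1-\mu)R_0+\mu R_1$ to have a zero $\eta_\mu$ for every $\mu\in(0,1)$. Then \eqref{eq:score} has a unique solution (Lemma \ref{lm:exist}).

Linear regression has $R_y(\eta)=y-\eta$. Poisson regression, often used with binary outcomes to estimate risk ratios, has $R_y(\eta)=y-e^\eta$. Binary regression with inverse link $\Lambda$ has $R_1=\Lambda'/\Lambda$ and $R_0=-\Lambda'/(1-\Lambda)$, and the logistic, probit and complementary log-log links all meet our requirements.

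We call a method {\it two-sided} if both $R_0$ and $R_1$ have zeros, and {\it one-sided} otherwise. A two-sided method can find a prediction too high for a case and too low for a non-case. Linear regression is two-sided. The other four methods just listed are one-sided.

In all four structures $X$ and $Y$ are independent, so the unadjusted coefficient of $X$ is zero and $\theta_X$ is the {\it collider bias}. The {\it reversal number} of a method in a structure is the smallest $k$ for which $\theta_X>0$ for some choice of the probabilities. It is $\infty$ if there is no such $k$.

\section{Bias due to adjustment for several colliders by a general regression method}\label{sec:general}

\subsection{Bias due to adjustment for at most three colliders}

With few colliders, neither the method nor the structure affects the direction of bias.

\begin{theorem}[Three-collider theorem]\label{thm:three}
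If $k\leq3$, then $\theta_X<0$ for every regression method in each of the four structures. The same holds for any $k$ if the ratio $(p_{i\mid11}-p_{i\mid10})/(p_{i\mid01}-p_{i\mid00})$ does not depend on $i$.
\end{theorem}

The second statement covers colliders with identical conditional probabilities, and colliders on which the causes do not interact on the risk difference scale. A reversal therefore needs colliders that differ in how the causes interact. The proof also shows that, in the \V~structure, a reversal needs some collider to receive a negative coefficient, although every collider is positively associated with $Y$ at both levels of $X$.

\subsection{Bias due to logistic and other one-sided regression adjustment when the outcome is a cause of the colliders}

In the \V~structure, a one-sided method never gives a collider a negative coefficient. This signs the bias for any number of colliders.

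\begin{theorem}[One-sided regression \V-bias theorem]\label{thm:one}
For a one-sided method and any $k$, $\theta_X<0$ in the \V~and left-sided \M~structures. In the \V~structure, moreover, $\theta_i>0$ for $i=1,\dots,k$. Both conclusions for the \V~structure remain true if independence of $X$ and $Y$ is weakened to
$$0<\P(Y=1\mid X=1)\leq\P(Y=1\mid X=0)<1.$$
\end{theorem}

Thus logistic regression adjustment for these common effects of exposure and outcome cannot make a harmless or protective exposure appear harmful. This is so even though the main-effects model is generally wrong here: the true log odds of $Y$ contain an $XC_i$ interaction for each $i$.

\subsection{Bias in the remaining cases}

In every case not covered by Theorem \ref{thm:one}, five colliders are enough for a reversal.

\begin{theorem}[Bias reversal theorem]\label{thm:reverse}
Positive bias occurs for some choice of the probabilities in each of the following cases.
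\begin{enumerate}
\item[(a)] The structure is \V~or left-sided \M, the method is two-sided, and $k\geq5$.
\item[(b)] The structure is \M~or right-sided \M, the method and the risks $\mu_0<\mu_1$ are arbitrary, and $k\geq5$.
\item[(c)] The structure is \M~or right-sided \M, the method has $R_\mu''(\eta_\mu)\neq0$ for some $\mu\in(0,1)$, and $k\geq4$.
\end{enumerate}
Case (c) includes logistic, probit, complementary log-log and Poisson regression. For logistic regression, any risks $\mu_0<\mu_1$ with $\mu_0+\mu_1\neq1$ can be used in (c).
\end{theorem}

\begin{corollary}[Reversal number corollary]\label{cor:tri}
The reversal number is $\infty$ if the method is one-sided and the structure is \V~or left-sided \M. In every other case it is $4$ or $5$.
\end{corollary}

The \M~structure differs from the \V~structure because $Y$ is a noisy version of $B$. A logistic regression cannot predict a risk above $1$, but it can predict a risk above $\mu_1$. Viewed as a method for predicting $B$, it is two-sided. \citet{LS} found a related sensitivity of convex losses to label noise in classification.

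\section{Bias due to linear regression adjustment for several colliders}\label{sec:linear}

For linear regression, the sign of the bias in each structure is that of its embedded \V~structure (Lemma \ref{lm:reduce}). We therefore state the results of this section for the \V~structure.

\subsection{A formula for the bias}

For collider $i$, define
\begin{gather*}
\alpha_i=p_{i\mid10}-p_{i\mid00},\qquad \beta_i=p_{i\mid01}-p_{i\mid00},\qquad
\gamma_i=p_{i\mid11}-p_{i\mid10}-p_{i\mid01}+p_{i\mid00},\\
a_i=\alpha_i+r\gamma_i,\qquad b_i=\beta_i+q\gamma_i,\qquad v_i=\E\{\mathrm{var}(C_i\mid X,Y)\}.
\end{gather*}
Here $a_i>0$ and $b_i>0$ are the average effects of $X$ and of $Y$ on $C_i$, and $\gamma_i$ is their additive interaction. Write $\ip{f}{g}=\sum_if_ig_i/v_i$, $\sigma^2=r(1-r)$ and $\omega=q(1-q)r(1-r)$.

\begin{theorem}[Linear regression \V-bias formula]\label{thm:formula}
For linear regression, $\theta_X=\sigma^2N/G$, where
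\begin{align}
N&=-\sum_i\frac{a_ib_i}{v_i}-\omega\sum_{i<j}\frac{(a_i\gamma_j-a_j\gamma_i)(b_i\gamma_j-b_j\gamma_i)}{v_iv_j},\label{eq:N}\\
G&=\{1+\sigma^2\ip bb\}\{1+\omega\ip\gamma\gamma\}-\sigma^2\omega\ip b\gamma^2\ \geq\ 1.\notag
\end{align}
The formula holds whenever all $v_i>0$, with or without \eqref{eq:mono}.
\end{theorem}

For $k=1$ this is Theorem 4 of \citet{NDO}. For larger $k$, the numerator has a negative term for each collider and a term of either sign for each pair. A reversal occurs when the pairs outweigh the individual colliders.

As an example, let $q=r=0.05$ and list conditional probabilities in the order $(p_{i\mid00},p_{i\mid10},p_{i\mid01},p_{i\mid11})$. Take $n$ colliders with probabilities $(0,\frac12,0,1)$, which require $X$ and are promoted by $Y$. Take $m$ colliders with probabilities $(0,0,\frac12,1)$, which require $Y$ and are promoted by $X$. Theorem \ref{thm:formula} gives
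$$\theta_X=\frac{19nm-21(n+m)}{400+20n+460m+19nm}.$$
With $n=2$ and $m=3$, adjusting for all five colliders gives positive bias, while adjusting for any nonempty proper subset gives negative bias (Table \ref{tab:example}). These signs persist if the probabilities are moved slightly so as to satisfy \eqref{eq:mono}.

\begin{table}[h]
\centering
\caption{Linear regression bias in the example}\label{tab:example}
\begin{tabular}{lrrrr}
\hline
 & $m=0$ & $m=1$ & $m=2$ & $m=3$\\
\hline
$n=0$ & $0$ & $-0.0244$ & $-0.0318$ & $-0.0354$\\
$n=1$ & $-0.0500$ & $-0.0256$ & $-0.0181$ & $-0.0145$\\
$n=2$ & $-0.0955$ & $-0.0267$ & $-0.0056$ & $\mathbf{+0.0047}$\\
\hline
\end{tabular}
\end{table}

In the full regression, the three colliders that require $Y$ each have coefficient $0.47$. Together they overpredict the outcome when $X=Y=1$, since all three are then present. The fit offsets this with negative coefficients on the two colliders that require $X$, and offsets those in turn with a positive coefficient on $X$. Two familiar phenomena are involved: a linear probability model can predict outside the unit interval \citep{HO}, and pooled slopes are matrix-weighted averages that need not lie between the group-specific slopes \citep{CL}.

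\subsection{The number of colliders needed to reverse the bias}

Because the colliders are binary, a strong interaction together with a strong effect of either cause alone forces $v_i$ to be large. This limits the pair terms in \eqref{eq:N} and leads to an exact criterion.

\begin{theorem}[Linear regression threshold theorem]\label{thm:threshold}
Fix $q$, $r$ and $k$. There are $k$ colliders satisfying \eqref{eq:mono} for which linear regression has $\theta_X>0$ if and only if there are positive integers $n,m$ with $n+m\leq k$ and
\begin{equation}\label{eq:crit}
\frac1{n(1-q)}+\frac1{m(1-r)}<1\qquad\text{or}\qquad\frac1{nq}+\frac1{mr}<1.
\end{equation}
If there are no such integers, then $\theta_X<0$ for every choice of the colliders.
\end{theorem}

\begin{corollary}[Four-collider corollary]\label{cor:four}
In each of the four structures, linear regression bias is negative whenever $k\leq4$, and the reversal number is $5$.
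\end{corollary}

When $q=r\leq\frac12$, criterion \eqref{eq:crit} gives the following numbers.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\hline
Common prevalence of $X$ and $Y$ & $(0,\frac16)$ & $[\frac16,\frac13)$ & $[\frac13,\frac5{12})$ & $[\frac5{12},\frac12)$ & $\frac12$\\
Colliders needed for a reversal & 5 & 6 & 7 & 8 & 9\\
\hline
\end{tabular}
\end{center}
The sign rule is most robust when one cause is rare and the other is common. If $r=1-q$ and $q\leq\frac12$, a reversal needs more than $1/q$ colliders.

\subsection{The magnitude of the reversed bias}

The reversal in Table \ref{tab:example} is small. The next theorem shows how large it can be.

\begin{theorem}[Linear regression reversed bias bound]\label{thm:size}
For $k\geq5$, the supremum of the linear regression bias $\theta_X$, over all $q$, $r$ and colliders satisfying \eqref{eq:mono}, is
$$U(k)=\frac{(\lfloor k^2/4\rfloor-k)^2}{4\lceil k/2\rceil(\lfloor k/2\rfloor-1)}.$$
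\end{theorem}

The first values are $U(5)=1/12$, $U(6)=3/8$, $U(7)=25/32$ and $U(8)=4/3$, and $U(k)\sim k^2/16$. Thus eight colliders, each of which biases the coefficient downward, can together produce an adjusted ``risk difference'' greater than $1$ when the true one is zero.

\section{Discussion}\label{sec:discussion}

We have determined how far the sign rule for regression adjustment extends beyond one binary collider. It always extends to three colliders. For a given method and structure, if it extends to five then it extends to any number. Under our assumptions, a positive population coefficient from logistic regression cannot be attributed solely to adjustment for common effects of exposure and outcome. It can be attributed solely to \M-bias, but only if at least four colliders were included.

The reversals are worst-case results. Our constructions use conditional probabilities close to $0$ and $1$, and the bound $U(k)$ is approached only as the exposure becomes rare. We do not claim that reversals are common in applications. They show that the signs of the effects do not suffice to sign the bias.

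Our results require the colliders to be conditionally independent given two binary causes. Colliders that affect one another, and causes with more than two levels, are not covered. In addition, Theorem \ref{thm:one} says nothing about an exposure that truly increases risk. It would be useful to know when, in that case, the adjusted logistic coefficient is smaller than the marginal log odds ratio.

\begin{thebibliography}{99}

\bibitem[Chamberlain and Leamer(1976)]{CL} G.~Chamberlain and E.~E. Leamer. Matrix weighted averages and posterior bounds. {\it Journal of the Royal Statistical Society, Series B}, 38:73--84, 1976.

\bibitem[Ding and Miratrix(2015)]{DM} P.~Ding and L.~W. Miratrix. To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. {\it Journal of Causal Inference}, 3:41--57, 2015.

\bibitem[Gkatzionis et al.(2023)]{Gk} A.~Gkatzionis, S.~R. Seaman, R.~A. Hughes, and K.~Tilling. Relationship between collider bias and interactions on the log-additive scale. arXiv:2308.00568, 2023.

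\bibitem[Greenland(2003)]{Greenland} S.~Greenland. Quantifying biases in causal models: classical confounding vs collider-stratification bias. {\it Epidemiology}, 14:300--306, 2003.

\bibitem[Horrace and Oaxaca(2006)]{HO} W.~C. Horrace and R.~L. Oaxaca. Results on the bias and inconsistency of ordinary least squares for the linear probability model. {\it Economics Letters}, 90:321--327, 2006.

\bibitem[Jiang and Ding(2017)]{JD} Z.~Jiang and P.~Ding. The directions of selection bias. {\it Statistics \& Probability Letters}, 125:104--109, 2017.

\bibitem[Long and Servedio(2010)]{LS} P.~M. Long and R.~A. Servedio. Random classification noise defeats all convex potential boosters. {\it Machine Learning}, 78:287--304, 2010.

\bibitem[Nguyen et al.(2019)]{NDO} T.~Q. Nguyen, A.~Dafoe, and E.~L. Ogburn. The magnitude and direction of collider bias for binary variables. {\it Epidemiologic Methods}, 8, 2019. arXiv:1609.00606.

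\bibitem[Pearl(2013)]{Pearl} J.~Pearl. Linear models: a useful ``microscope'' for causal analysis. {\it Journal of Causal Inference}, 1:155--170, 2013.

\bibitem[Shahar and Shahar(2017)]{SS} D.~J. Shahar and E.~Shahar. A theorem at the core of colliding bias. {\it International Journal of Biostatistics}, 13, 2017.

\bibitem[VanderWeele and Robins(2007)]{VR} T.~J. VanderWeele and J.~M. Robins. Directed acyclic graphs, sufficient causes, and the properties of conditioning on a common effect. {\it American Journal of Epidemiology}, 166:1096--1104, 2007.

\bibitem[Wellman and Henrion(1993)]{WH} M.~P. Wellman and M.~Henrion. Explaining ``explaining away''. {\it IEEE Transactions on Pattern Analysis and Machine Intelligence}, 15:287--292, 1993.

\end{thebibliography}

\newpage
\section*{Appendix}

Four lemmas come first, followed by the proofs of the theorems and corollaries in the order in which they were stated. Throughout, $R$ without a subscript denotes the random residual $R_Y(\eta)$.

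\begin{lemma}\label{lm:exist}
Consider any joint distribution of the binary variables $(X,Y,C_1,\dots,C_k)$, and let $Z=(1,X,C_1,\dots,C_k)^\top$.
\begin{enumerate}
\item[(a)] If $\E(ZZ^\top)$ is nonsingular and \eqref{eq:score} has a solution, then the solution is unique. It also exists for all nearby distributions and depends continuously on the distribution.
\item[(b)] If every cell has positive probability, then \eqref{eq:score} has a solution. In this case $\theta_X$ has the sign of $\E\{XR_Y(\eta^\circ)\}$, where $\eta^\circ$ is the fitted linear predictor of the regression that omits $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\ell_y$ with $\ell_y'=-R_y$ and put $L(\theta)=\E\{\ell_Y(\theta^\top Z)\}$. Equations \eqref{eq:score} say that $\nabla L=0$. The Hessian $-\E\{R_Y'(\theta^\top Z)ZZ^\top\}$ is positive definite. Strict convexity and the implicit function theorem give (a).

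If all cells are positive, the conditional loss given $Z=z$ has derivative $-R_\mu$ for some $\mu\in(0,1)$. It is strictly convex and has a minimum, so it tends to infinity with $|\theta^\top z|$. Hence $L(\theta)\to\infty$ as $\|\theta\|\to\infty$, and $L$ has a minimizer $\theta$. Likewise it has a minimizer $\theta^\circ$ subject to $\theta^\circ_X=0$.

Put $S=\E\{XR_Y(\eta^\circ)\}$. The $X$-coordinate of $\nabla L(\theta^\circ)$ is $-S$, and the others vanish. If $S=0$, then $\theta=\theta^\circ$. Otherwise convexity gives $0>L(\theta)-L(\theta^\circ)\geq-S\theta_X$.
\end{proof}

\begin{lemma}\label{lm:reduce}
(a) Replacing the exposure $A$ by its child $X$ does not change the sign of the bias. (b) The regression with outcome $Y$, a child of $B$, has the same coefficients as the regression with outcome $B$ and residual functions $(R_{\mu_0},R_{\mu_1})$. This pair is a two-sided method. (c) For linear regression, replacing the outcome $B$ by its child $Y$ multiplies the bias by $\mu_1-\mu_0$.
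\end{lemma}

\begin{proof}
(a) The predictor $\eta^\circ$ is the same for both exposures. Since $X$ is independent of $(Y,C_1,\dots,C_k)$ given $A$, and $\E\{R_Y(\eta^\circ)\}=0$,
$$\E\{XR_Y(\eta^\circ)\}=\{\P(X=1\mid A=1)-\P(X=1\mid A=0)\}\,\E\{AR_Y(\eta^\circ)\}.$$
Now apply Lemma \ref{lm:exist}(b).

(b) Given $B=b$ and the regressors, the mean of $R_Y(\eta)$ is $R_{\mu_b}(\eta)$, so the two sets of equations coincide. Both functions have negative derivatives, $R_{\mu_0}<R_{\mu_1}$, and they and their mixtures have zeros.

(c) The conditional mean of $Y$ given $B$ and the regressors is $\mu_0+(\mu_1-\mu_0)B$, and least squares coefficients are linear in the outcome.
\end{proof}

For the next lemma, let $X$ and $Y$ be the causes of the colliders, with any positive joint probabilities $\pi_{xy}$. At the solution of \eqref{eq:score}, put $\rho_{xy}=\E(R\mid X=x,Y=y)$. The first two equations in \eqref{eq:score} give
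\begin{equation}\label{eq:balance}
\P(Y=0\mid X=x)\,\rho_{x0}+\P(Y=1\mid X=x)\,\rho_{x1}=0\qquad(x=0,1).
\end{equation}
We may therefore define $\kappa_x=\pi_{x1}\rho_{x1}=-\pi_{x0}\rho_{x0}$. Also put $d_{xi}=p_{i\mid x1}-p_{i\mid x0}>0$.

\begin{lemma}\label{lm:sign}
For the collider coefficients $\theta_1,\dots,\theta_k$, the following hold.
\begin{enumerate}
\item[(a)] $\theta_i$ has the sign of $\kappa_0d_{0i}+\kappa_1d_{1i}$.
\item[(b)] At least one $\theta_i$ is positive.
\item[(c)] If all $\theta_i\geq0$ and $\theta_X\geq0$, then $\rho_{1y}<\rho_{0y}$ for $y=0,1$.
\item[(d)] If $X$ and $Y$ are independent and all $\theta_i\geq0$, then $\theta_X<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Delta_{xy}=\E(R\mid X=x,Y=y,C_i=0)-\E(R\mid X=x,Y=y,C_i=1)$. The other colliders have the same distribution in both terms, and $R_y$ is strictly decreasing. So $\Delta_{xy}$ has the sign of $\theta_i$. Also,
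$$\E(C_iR\mid X=x,Y=y)=p_{i\mid xy}\rho_{xy}-p_{i\mid xy}(1-p_{i\mid xy})\Delta_{xy}.$$
Multiplying by $\pi_{xy}$, summing, and using $\E(C_iR)=0$, we obtain
$$\kappa_0d_{0i}+\kappa_1d_{1i}=\sum_{x,y}\pi_{xy}\,p_{i\mid xy}(1-p_{i\mid xy})\Delta_{xy}.$$

(b) Suppose all $\theta_i\leq0$. Given $X=x$, the predictor $\eta$ is then stochastically no larger under $Y=1$ than under $Y=0$. Hence
$$\rho_{x1}\geq\E\{R_1(\eta)\mid X=x,Y=0\}>\rho_{x0}.$$
By \eqref{eq:balance}, $\kappa_x>0$ for both $x$. Part (a) then makes every $\theta_i$ positive, a contradiction.

(c) Fix $y$, and generate the colliders under $X=0$ and under $X=1$ from the same independent uniform variables. Then $\eta$ is at least as large under $X=1$. By (b) and \eqref{eq:mono}, it is strictly larger with positive probability.

(d) Under independence the weights in \eqref{eq:balance} do not depend on $x$, so the conclusion of (c) is impossible.
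\end{proof}

\begin{lemma}\label{lm:build}
Consider a two-sided method, and let $\eta_0<\eta_1$ be the zeros of $R_0$ and $R_1$. In the \V~structure, positive bias is possible for every $k\geq5$. It is also possible for $k=4$ if some $h$ satisfies
\begin{equation}\label{eq:concave}
\eta_0+h<\eta_1<\eta_0+2h\qquad\text{and}\qquad 2R_1(\eta_0+h)>R_1(\eta_0)+R_1(\eta_0+2h).
\end{equation}
\end{lemma}

\begin{proof}
Take any $h$ with $\eta_0+h<\eta_1<\eta_0+2h$, and define the positive numbers
$$z_0=R_1(\eta_0),\qquad z_1=R_1(\eta_0+h),\qquad z_2=-R_1(\eta_0+2h),\qquad \tau=\frac{z_1}{z_1+z_2}.$$
Note that $(1-\tau)z_1=\tau z_2$. Let $q=r=\varepsilon$. Take $n\geq2$ colliders of type I, with probabilities $(p_{i\mid00},p_{i\mid10},p_{i\mid01},p_{i\mid11})=(0,\frac12,0,1)$, and two of type II, with probabilities $(0,0,\tau,1)$.

We seek a solution of \eqref{eq:score} with intercept $g_x$ in exposure group $x$, a common coefficient $\phi$ for type I, and a common coefficient $\psi$ for type II. Thus $\theta_X=g_1-g_0$. Equations \eqref{eq:score} say that $R$ is orthogonal to $1-X$, to $X$, to $X-C_i$ for type I, and to $C_i$ for type II. For type I, $X-C_i$ is nonzero only when $X=1$, $Y=0$ and $C_i=0$. Let $J_n\sim\mathrm{Bin}(n,\frac12)$ and $K\sim\mathrm{Bin}(2,\tau)$. After removal of positive factors, the four conditions are
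\begin{align}
(1-\varepsilon)R_0(g_0)+\varepsilon\,\E R_1(g_0+\psi K)&=0,\label{eq:b1}\\
(1-\varepsilon)\E R_0(g_1+\phi J_n)+\varepsilon R_1(g_1+n\phi+2\psi)&=0,\label{eq:b2}\\
\E R_0(g_1+\phi J_{n-1})&=0,\label{eq:b3}\\
(1-\varepsilon)\tau\{(1-\tau)R_1(g_0+\psi)+\tau R_1(g_0+2\psi)\}+\varepsilon R_1(g_1+n\phi+2\psi)&=0.\label{eq:b4}
\end{align}
At $\varepsilon=0$ they are solved by $(g_0,g_1,\phi,\psi)=(\eta_0,\eta_0,0,h)$. At this point \eqref{eq:b1}--\eqref{eq:b3} do not involve $\psi$, and their Jacobian in $(g_0,g_1,\phi)$ is
$$R_0'(\eta_0)\begin{pmatrix}1&0&0\\0&1&n/2\\0&1&(n-1)/2\end{pmatrix}.$$
The derivative of \eqref{eq:b4} in $\psi$ is negative. The full Jacobian is therefore nonsingular, and the solution extends differentiably to small $\varepsilon$.

Put $\lambda=-R_0'(\eta_0)>0$, and let a dot denote the derivative at $\varepsilon=0$. Differentiating \eqref{eq:b1}--\eqref{eq:b3} gives
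\begin{gather*}
\lambda\dot g_0=(1-\tau)^2z_0+2\tau(1-\tau)z_1-\tau^2z_2=(1-\tau)^2z_0+\tau^2z_2,\\
\lambda\Big(\dot g_1+\frac n2\dot\phi\Big)=-z_2,\qquad \dot g_1+\frac{n-1}2\dot\phi=0.
\end{gather*}
Hence $\lambda\dot g_1=(n-1)z_2$, and
\begin{equation}\label{eq:slope}
\lambda\dot\theta_X=z_2\left\{n-1-\frac{z_0z_2+z_1^2}{(z_1+z_2)^2}\right\}.
\end{equation}
As $h$ decreases to $(\eta_1-\eta_0)/2$, we have $z_2\to0$ while $z_1$ has a positive limit. The fraction in \eqref{eq:slope} then tends to $1$, so for $n=3$ we can choose $h$ with $\dot\theta_X>0$. For $n=2$, \eqref{eq:slope} is positive exactly when $2z_1+z_2>z_0$, which is the second condition in \eqref{eq:concave}. In either case $\theta_X>0$ for small $\varepsilon>0$. Fix such an $\varepsilon$.

To reach larger $k$, append independent fair coins as further colliders. They receive coefficient zero and leave the other coefficients unchanged. The matrix $\E(ZZ^\top)$ is nonsingular, since $X$ is nonconstant and the colliders are conditionally independent with all $v_i>0$. By Lemma \ref{lm:exist}(a), we can perturb the conditional probabilities to satisfy \eqref{eq:mono} while keeping $\theta_X>0$.
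\end{proof}

\bigskip

\begin{proof}[\bf Proof of Theorem \ref{thm:three}]
By Lemma \ref{lm:reduce}, it suffices to treat the \V~structure for every method.

If $d_{1i}/d_{0i}$ does not depend on $i$, then all $\theta_i$ have the same sign by Lemma \ref{lm:sign}(a). This sign is positive by (b), so $\theta_X<0$ by (d). This proves the second statement.

Now let $k\leq3$, and suppose that $\theta_X=0$. By Lemma \ref{lm:sign}(b) and (d), there is both a positive and a negative collider coefficient. By (a), $\kappa_0\kappa_1<0$. Hence
\begin{equation}\label{eq:opposite}
\rho_{0y}\,\rho_{1y}<0\qquad(y=0,1).
\end{equation}
Since $k\leq3$, some sign $s\in\{-1,1\}$ is taken by exactly one collider coefficient, say $\theta_j$. Thus $s\theta_j>0$, and $s\theta_i\leq0$ for the other colliders. Define
$$u_y(x,c)=s\,\E(R\mid X=x,Y=y,C_j=c).$$
The quantity $sR_y(\eta)$ is a decreasing function of $s\eta$, and
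$$s\eta=s\theta_0+s\theta_jC_j+\sum_{i\neq j}s\theta_iC_i.$$
Given $X=x$ and $Y=y$, the last sum is independent of $C_j$, and it is stochastically nonincreasing in $x$. So $u_y(x,c)$ is decreasing in $c$ and nondecreasing in $x$. Its largest value is $u_y(1,0)$ and its smallest is $u_y(0,1)$.

Both $s\rho_{0y}$ and $s\rho_{1y}$ are weighted averages of values of $u_y$. By \eqref{eq:opposite}, it follows that $u_y(1,0)>0>u_y(0,1)$ for both $y$. Therefore
$$s\,\E\{(X-C_j)R\}=\sum_y\big\{\P(X=1,Y=y,C_j=0)\,u_y(1,0)-\P(X=0,Y=y,C_j=1)\,u_y(0,1)\big\}>0,$$
which contradicts \eqref{eq:score}.

Thus $\theta_X$ never vanishes when $k\leq3$. By Lemma \ref{lm:exist} it is continuous on the set of parameters $(q,r,(p_{i\mid xy}))$, which is convex, so its sign is constant. The sign is negative for identical colliders, by the second statement.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:one}]
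By Lemma \ref{lm:reduce}(a), we may take $X$ and $Y$ to be the causes of the colliders. We have $R_0(\eta_{1/2})<0<R_1(\eta_{1/2})$. So for a one-sided method, either $R_0<0$ everywhere or $R_1>0$ everywhere. In either case \eqref{eq:balance} gives $\rho_{x0}<0<\rho_{x1}$ for both $x$. Then $\kappa_0,\kappa_1>0$, and all $\theta_i>0$ by Lemma \ref{lm:sign}(a).

Write $r_x=\P(Y=1\mid X=x)$, so that $r_1\leq r_0$. If $\theta_X\geq0$, then Lemma \ref{lm:sign}(c) and \eqref{eq:balance} give
$$0=(1-r_1)\rho_{10}+r_1\rho_{11}<(1-r_1)\rho_{00}+r_1\rho_{01}\leq(1-r_0)\rho_{00}+r_0\rho_{01}=0,$$
a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:reverse}]
Parts (a) and (b) follow from Lemmas \ref{lm:reduce} and \ref{lm:build}. For (c), it remains to treat $k=4$.

Suppose first that $R_\mu''(\eta_\mu)<0$. Then $R_\mu$ is strictly concave near $\eta_\mu$. Take $\mu_1=\mu$, take $\mu_0$ slightly smaller, and set $h=\frac23(\eta_{\mu_1}-\eta_{\mu_0})$. Since $\eta_\mu$ is continuous in $\mu$, the points $\eta_{\mu_0}$, $\eta_{\mu_0}+h$ and $\eta_{\mu_0}+2h$ lie in the interval of concavity. So \eqref{eq:concave} holds for the method $(R_{\mu_0},R_{\mu_1})$, and the two lemmas apply.

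If $R_\mu''(\eta_\mu)>0$, reverse-code every variable and replace the method by $\widetilde R_y(\eta)=-R_{1-y}(-\eta)$. This preserves our assumptions. The fitted linear predictor becomes $-\eta$, so the exposure coefficient is unchanged. Since $\widetilde R_{1-\mu}''(-\eta_\mu)=-R_\mu''(\eta_\mu)<0$, the previous case applies.

For Poisson regression, $R_\mu''(\eta)=-e^\eta\neq0$. For binary regression with inverse link $\Lambda$, we have $R_\mu=(\mu-\Lambda)w$, where $w=\Lambda'/\{\Lambda(1-\Lambda)\}$. At $\eta_\mu=\Lambda^{-1}(\mu)$,
$$R_\mu''=-\Lambda''w-2\Lambda'w'=-(\Lambda'w^2)'/w.$$
For the logistic, probit and complementary log-log links, $\Lambda'w^2$ is positive and tends to zero at $-\infty$. It is therefore not constant, and $R_\mu''(\eta_\mu)\neq0$ for some $\mu$.

Finally, consider logistic regression, for which $R_{\mu_1}=\mu_1-\expit$. If $\mu_0+\mu_1<1$, then $\eta_{\mu_0}+\eta_{\mu_1}<0$. Choose $h$ slightly larger than $(\eta_{\mu_1}-\eta_{\mu_0})/2$, so that $\xi=\eta_{\mu_0}+h<0$. Then
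$$\expit(\xi-h)+\expit(\xi+h)=1+\frac{\sinh\xi}{\cosh\xi+\cosh h}>1+\frac{\sinh\xi}{\cosh\xi+1}=2\expit(\xi),$$
which gives \eqref{eq:concave}. The case $\mu_0+\mu_1>1$ follows by reverse-coding, which leaves the logistic method unchanged.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:tri}]
The first statement is Theorem \ref{thm:one}. In the other cases the reversal number is at least $4$ by Theorem \ref{thm:three}, and at most $5$ by Theorem \ref{thm:reverse}(a) and (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:formula}]
Let $W=(X-q,\,Y-r,\,(X-q)(Y-r))^\top$. It has mean zero and covariance matrix $\Sigma=\mathrm{diag}\{q(1-q),\sigma^2,\omega\}$. We can write
$$C_i-\E C_i=a_iW_1+b_iW_2+\gamma_iW_3+e_i,\qquad e_i=C_i-\E(C_i\mid X,Y).$$
The errors $e_i$ have variances $v_i$ and are uncorrelated with each other and with $W$. Let $T$ be the $k\times3$ matrix with columns $a,b,\gamma$, and let $D=\mathrm{diag}(v_i)$. By the Woodbury identity, the residual of $W$ after linear projection on the colliders has covariance matrix
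$$\Sigma-\Sigma T^\top(T\Sigma T^\top+D)^{-1}T\Sigma=\Omega^{-1},\qquad\Omega=\Sigma^{-1}+T^\top D^{-1}T.$$
By the Frisch--Waugh--Lovell theorem, $\theta_X$ is the slope of the residual of $Y$ on the residual of $X$. Thus
$$\theta_X=\frac{(\Omega^{-1})_{12}}{(\Omega^{-1})_{11}}
=\frac{\Omega_{13}\Omega_{23}-\Omega_{12}\Omega_{33}}{\Omega_{22}\Omega_{33}-\Omega_{23}^2}
=\frac{\sigma^2\big[-\ip ab-\omega\{\ip ab\ip\gamma\gamma-\ip a\gamma\ip b\gamma\}\big]}{G}.$$
By the Binet--Cauchy identity, the expression in braces is the sum over pairs in \eqref{eq:N}. The Cauchy--Schwarz inequality gives $G\geq1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:threshold}]
For integers $n,m\geq0$, put
$$H_{q,r}(n,m)=nm-\frac n{1-r}-\frac m{1-q},\qquad H^*_{q,r}(k)=\max_{n+m\leq k}H_{q,r}(n,m)\geq0.$$
Integers satisfying \eqref{eq:crit} exist exactly when $H^*_{q,r}(k)>0$ or $H^*_{1-q,1-r}(k)>0$.

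\medskip
\noindent\underline{An upper bound on $N$}: Split the colliders into the $k_+$ with $\gamma_i\geq0$ and the $k_-$ with $\gamma_i<0$. Let $N_+$ and $N_-$ be \eqref{eq:N} computed within each group. If $\gamma_i\geq0>\gamma_j$, then $a_i\gamma_j-a_j\gamma_i$ and $b_i\gamma_j-b_j\gamma_i$ are both negative, so the pair contributes negatively to $N$. Hence $N\leq N_++N_-$.

In the first group, define the nonnegative numbers
$$s_i=\frac{q(1-r)\alpha_i\gamma_i}{v_i},\qquad t_i=\frac{(1-q)r\beta_i\gamma_i}{v_i}.$$
We have $p_{i\mid10}\geq\alpha_i$ and $1-p_{i\mid10}\geq p_{i\mid11}-p_{i\mid10}=\beta_i+\gamma_i\geq\gamma_i$. Similarly, $p_{i\mid01}\geq\beta_i$ and $1-p_{i\mid01}\geq\gamma_i$. Since
$$v_i\geq q(1-r)\,p_{i\mid10}(1-p_{i\mid10})+(1-q)r\,p_{i\mid01}(1-p_{i\mid01}),$$
it follows that $s_i+t_i\leq1$. The individual terms of $N_+$ satisfy
$$\frac{a_ib_i}{v_i}>\frac{q\alpha_i\gamma_i+r\beta_i\gamma_i}{v_i}=\frac{s_i}{1-r}+\frac{t_i}{1-q}.$$
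For the pair terms, note that $a_i\gamma_j-a_j\gamma_i=\alpha_i\gamma_j-\alpha_j\gamma_i$ and $b_i\gamma_j-b_j\gamma_i=\beta_i\gamma_j-\beta_j\gamma_i$. Expanding the product and dropping two nonpositive terms gives
$$-\omega\frac{(\alpha_i\gamma_j-\alpha_j\gamma_i)(\beta_i\gamma_j-\beta_j\gamma_i)}{v_iv_j}
\leq\omega\frac{\gamma_i\gamma_j(\alpha_i\beta_j+\alpha_j\beta_i)}{v_iv_j}=s_it_j+s_jt_i.$$
If $k_+\geq1$, we conclude that
$$N_+<\sum_{i\neq j}s_it_j-\sum_i\frac{s_i}{1-r}-\sum_i\frac{t_i}{1-q}.$$
The right side is affine in each pair $(s_i,t_i)$. Its maximum under the constraints $s_i,t_i\geq0$, $s_i+t_i\leq1$ is therefore attained with every pair equal to $(1,0)$, $(0,1)$ or $(0,0)$. With $n$ pairs of the first kind and $m$ of the second, its value is $H_{q,r}(n,m)$. So $N_+<H^*_{q,r}(k_+)$.

Reverse-coding all variables preserves \eqref{eq:mono}, $a_i$, $b_i$, $v_i$ and $\omega$. It changes the sign of each $\gamma_i$ and replaces $(q,r)$ by $(1-q,1-r)$. The same argument thus gives $N_-<H^*_{1-q,1-r}(k_-)$ if $k_-\geq1$. An empty group contributes zero, and at least one group is nonempty, so
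\begin{equation}\label{eq:upper}
N<H^*_{q,r}(k_+)+H^*_{1-q,1-r}(k_-).
\end{equation}
If no integers satisfy \eqref{eq:crit}, the right side is zero and $\theta_X<0$.

\medskip
\noindent\underline{Colliders that approach the bound}: For $\delta,\tau\in(0,1)$, take $n$ colliders with probabilities $(0,1-\delta,0,1)$ and $m$ with probabilities $(0,0,\tau,1)$. For the two types, respectively,
\begin{align*}
(\alpha_i,\beta_i,\gamma_i)&=(1-\delta,\,0,\,\delta), & v_i&=q(1-r)\delta(1-\delta),\\
(\alpha_i,\beta_i,\gamma_i)&=(0,\,\tau,\,1-\tau), & v_i&=(1-q)r\tau(1-\tau).
\end{align*}
A pair of the same type contributes $0$ to \eqref{eq:N}, and a pair of different types contributes exactly $1$. Hence
\begin{equation}\label{eq:twotype}
N=nm-\frac n{1-r}\Big(1+\frac{r\delta}{1-\delta}\Big)-\frac m{1-q}\Big(1+\frac{q(1-\tau)}\tau\Big).
\end{equation}
This tends to $H_{q,r}(n,m)$ as $\delta\to0$ and $\tau\to1$. If the first inequality in \eqref{eq:crit} holds, we can therefore make $N>0$. Append $k-n-m$ independent fair coins, which do not change $N$, and perturb the probabilities to satisfy \eqref{eq:mono}. The second inequality in \eqref{eq:crit} is handled by reverse-coding.
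\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:four}]
If $n+m\leq4$, then $1/n+1/m\geq1$, and both inequalities in \eqref{eq:crit} fail. For $(n,m)=(2,3)$, the first holds when $q=r<1/6$. Lemma \ref{lm:reduce}(a) and (c) carry both conclusions to the other structures.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:size}]
Put $x=nm-n-m$, so that $x+n=m(n-1)$. For all $q$ and $r$,
\begin{equation}\label{eq:quad}
r(1-r)H_{q,r}(n,m)\leq r(1-r)(x+n)-rn.
\end{equation}
Let $f(n,m)$ be the maximum of the right side over $r\in[0,1]$. If $x\leq0$, then $f(n,m)=0$. If $x>0$, then $f(n,m)=x^2/\{4(x+n)\}$, attained at $r=x/\{2(x+n)\}$. Set $U(k)=0$ for $0\leq k\leq4$.

\medskip
\noindent\underline{The maximum of $f$}: We show that $\max_{n+m\leq k}f(n,m)=U(k)$. For $k\leq4$ we always have $x\leq0$. Let $k\geq5$, and write $n_k=\lfloor k/2\rfloor$ and $x_k=\lfloor k^2/4\rfloor-k>0$. Then
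$$f(n_k,k-n_k)=\frac{x_k^2}{4(x_k+n_k)}=U(k).$$
For $n\geq1$, the right side of \eqref{eq:quad} is nondecreasing in $m$, so we may assume $n+m=k$. Since $x$ is symmetric in $n$ and $m$, we may also assume $n\leq m$. If $n=n_k-j$ with $j\geq1$, then $x\leq x_k-j^2\leq x_k-j$. When $x>0$ this gives $j\leq\min(n_k,x_k)$ and
$$f(n,m)\leq\frac{(x_k-j)^2}{4(x_k+n_k-2j)}\leq\frac{x_k^2}{4(x_k+n_k)}.$$
The last inequality is equivalent to $j(x_k+n_k)\leq2x_kn_k$, which holds because $j\leq\min(n_k,x_k)$.

\medskip
\noindent\underline{The upper bound}: For $k\geq5$,
$$\frac{U(k)}k=\frac14\cdot\frac{x_k}k\cdot\frac1{1+n_k/x_k}.$$
For $k=2n$ and $k=2n+1$, the ratio $x_k/k$ equals $n/2-1$ and $n(n+1)/(2n+1)-1$, respectively, and $x_k/n_k$ equals $n-2$ and $n-1-1/n$. Both ratios are nondecreasing in $k$. So $U(k)/k$ is nondecreasing for $k\geq1$, which implies $U(k_+)+U(k_-)\leq U(k_++k_-)$.

If $\theta_X>0$, then $G\geq1$ gives $\theta_X\leq r(1-r)N$. By \eqref{eq:upper}, and by \eqref{eq:quad} applied at $(q,r)$ and at $(1-q,1-r)$,
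$$\theta_X<U(k_+)+U(k_-)\leq U(k).$$

\noindent\underline{Sharpness}: Use the two types of colliders in \eqref{eq:twotype}, with
$$n=n_k,\qquad m=k-n_k,\qquad r=\frac{x_k}{2(x_k+n_k)},\qquad\delta=\tau=\varepsilon,\qquad q=\varepsilon^2.$$
As $\varepsilon\to0$, we have $N\to nm-n/(1-r)-m$, and both of
$$\ip bb=\frac{nq\delta}{(1-r)(1-\delta)}+\frac{m\{\tau+q(1-\tau)\}^2}{(1-q)r\tau(1-\tau)},\qquad
\omega\ip\gamma\gamma=\frac{n(1-q)r\delta}{1-\delta}+\frac{mq(1-r)(1-\tau)}\tau$$
tend to zero. Hence $G\to1$, and $\theta_X\to r(1-r)(x_k+n_k)-rn_k=U(k)$. For each $\varepsilon$, a perturbation that makes the colliders satisfy \eqref{eq:mono} can be chosen to change $\theta_X$ by arbitrarily little.
\end{proof}

\end{document}
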